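# The limiting height of the jump plot: A dislocation theoretic approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The jump method of Sugar and James (2003) estimates the number of clusters from the successive differences of a transformed k-means distortion curve. Its rationale is that these differences level off once the real clusters have been fitted. Graf, Luschgy and Pagès (2012) conjectured a sharp differentiated form of Zador's theorem, which is equivalent to convergence of the differences. We prove convergence, and compute the limit, for every twice continuously differentiable density in the plane with slightly more than two moments. We also show that the conjecture is false in general: it fails for the uniform distribution on a bounded planar domain. The positive result rests on a structure theorem. Every large optimal set of centers contains an isolated dislocation of the hexagonal pattern, and moving it adds or removes exactly one center with negligible loss of efficiency.

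## 1 Introduction

Many rules for choosing the number of clusters ask how much is gained by fitting one more center. Examples are those of Hartigan (1975), Krzanowski and Lai (1988) and Sugar and James (2003). To read a gain as evidence of a cluster, one must know its size when no new cluster is being resolved.

Let $\mathbf X$ be a $p$-dimensional random vector with density $f$, standardized so that distance is Euclidean. We assume throughout that $E|\mathbf X|^{2+\delta}<\infty$ for some $\delta>0$. The optimal error, the distortion and the jumps are

$$V_K=\min_{\#A\le K}E\,\mathrm{dist}^2(\mathbf X,A),\qquad d_K=V_K/p,\qquad J_K=d_K^{-p/2}-d_{K-1}^{-p/2}. \tag{1}$$

Sugar and James argue, by letting $p\to\infty$, that $G$ well separated Gaussian clusters give $d_K^{-p/2}\approx aK/G$ for $K\ge G$, with an unspecified $a\in(0,1)$. The plot of $J_K$ should then show a spike followed by a plateau. They observe the same linearity in low dimensions and for non-Gaussian data, and leave its justification open.

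Zador's theorem shows that $d_K^{-p/2}/K$ converges, so the jumps converge on average. The method, however, compares individual jumps. The best result on these is due to Graf *et al.* (2012, Proposition 2.3), who show that they are bounded away from zero and infinity. The remark following their proposition conjectures the exact asymptotics. For squared error in the plane the conjecture reads

$$K^2(V_{K-1}-V_K)\to Q,\qquad Q=\frac{5}{18\sqrt3}\Big(\int\sqrt f\Big)^2. \tag{2}$$

To our knowledge it has not been proved or disproved for any density with $p\ge2$, including the Gaussian. The difficulty is that $V_{K-1}-V_K$ is only as large as the contribution of a single cell. An expansion of $V_K$ would have to be accurate to a vanishing fraction of one cell out of $K$.

We prove (2) for all smooth planar densities and show that it can fail without smoothness. Section 2 describes the background and the published results we use. Section 3 gives the limit theorem and the structure theorem behind it. Section 4 gives the counterexample, and Section 5 discusses what remains open. Proofs are in the Appendix.

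## 2 High resolution quantization theory

### 2.1 Connections between quantization and crystals

From now on $p=2$. The best way to quantize a large uniform region is with regular hexagons (Fejes Tóth, 1953; Newman, 1982), and most cells of a nearly optimal quantizer are nearly regular hexagons (Gruber, 2001; Bourne *et al.*, 2014). Much less is known about the exceptional cells; see Tisdell *et al.* (2025). They are what matters for (2), because a perfect hexagonal pattern cannot absorb one extra center efficiently.

Follow a closed path along the edges of nearly equilateral Delaunay triangles, and copy its steps in a perfect triangular lattice of unit spacing. The copy may return with its original orientation but displaced by a nonzero lattice vector $b$. The path is then said to enclose a *dislocation* with *Burgers vector* $b$. In the simplest case one row of centers ends inside the path.

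We borrow three ideas from physics. A row can be lengthened or shortened at its end, a motion called climb. A dislocation with a long Burgers vector lowers its energy by splitting, which is Frank's rule. Both are described in Hirth and Lothe (1982). Finally, a crystal of varying density is expected to contain dislocations (Koulakov and Shklovskii, 1998; Mughal and Moore, 2007).

The logarithmic energy of dislocations has been treated rigorously in continuum models by Garroni *et al.* (2010) and Müller *et al.* (2014). Merging discs and summing lower bounds over annuli are techniques of Sandier (1998) and Jerrard (1999). Our task is to establish the physical picture for true minimizers of (1), where no lattice structure is given in advance and the number of points is fixed.

### 2.2 Known results

**(I)** Optimal sets exist and have $K$ points, each the centroid of its cell. We have $KV_K\to Q$, and the empirical distributions of optimal sets converge weakly to the density $\sqrt f/\int\sqrt f$ (Graf and Luschgy, 2000, Sections 4 and 6–8).

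**(II)** $K^2(V_{K-1}-V_K)$ is bounded above and below by positive constants (Graf *et al.*, 2012).

**(III)** Let $1<q<\infty$ and let $U$ be a bounded connected Lipschitz domain. For $u\in W^{1,q}(U;\mathbb R^2)$ there are a rotation $R$ and a skew matrix $S$ such that

$$\|\nabla u-R\|_q\le C\|\mathrm{dist}(\nabla u,SO(2))\|_q,\qquad \|\nabla u-S\|_q\le C\|\mathrm{sym}\nabla u\|_q .$$

The constant is unchanged when $U$ is dilated. The first inequality is the rigidity theorem of Friesecke *et al.* (2002), and the second is Korn's inequality. See Conti *et al.* (2014) for general $q$.

## 3 The distortion curve for smooth densities

### 3.1 Convergence of the jumps

**Theorem 1** *Suppose there is a disc on which $f$ is positive and twice continuously differentiable and $\log f$ is not harmonic. Then (2) holds, and*

$$\lim_{K\to\infty}J_K=\frac{36\sqrt3}{5\left(\int\sqrt f\right)^2}. \tag{3}$$

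*In particular this holds for every density in $C^2(\mathbb R^2)$ satisfying the moment condition.*

The proof is in Appendix A.5. The disc may be arbitrarily small, and no regularity is needed outside it. For Gaussian mixtures the theorem identifies the constant left open by Sugar and James.

**Corollary 1** *Let $f$ be a mixture of $G$ planar Gaussians with identity covariance, and put $G^*=(\int\sqrt f)^2/(8\pi)$. Then $1\le G^*\le G$ and*

$$J_K\to a/G^*,\qquad a=\frac{9\sqrt3}{10\pi}\approx0.496 .$$

*For equal priors, $G^*\to G$ as the minimum distance between the means tends to infinity.*

### 3.2 The structure of optimal centers

Theorem 1 is a consequence of the following fact and the estimates in its proof.

**Theorem 2** *Under the assumptions of Theorem 1, for all large $K$ and every optimal set of $K$ centers there is a circle with two properties. The Delaunay triangles along it are equilateral up to a relative error $o(1)$, and it encloses a dislocation whose Burgers vector has length $1$ or $\sqrt3$.*

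The proof, in Appendices A.1–A.4, has three parts. First, the ideal spacing of the centers is proportional to $f^{-1/4}$, and a lattice without shear can follow this spacing only if $\log f$ is harmonic. We show that an optimal set resolves the conflict by failing to close up around some loop. Second, we follow this failure down through the scales, until it lies in a disc containing a power of $K$ centers but only $O(\log^3K)$ defects. Third, we prove a form of Frank's rule in that disc. If all Burgers vectors had length at least 2, splitting them would reduce the leading cost by a factor of $13/15$ or better.

The last step is essential. A dislocation with twice a unit Burgers vector absorbs centers only in pairs, and would leave open a difference between odd and even $K$.

## 4 The distortion curve for flat densities

When $f$ is constant on its support, nothing forces dislocations to appear.

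**Theorem 3** *There is a bounded connected open set in the plane whose uniform distribution satisfies*

$$\liminf K^2(V_{K-1}-V_K)<Q<\limsup K^2(V_{K-1}-V_K).$$

*Its jumps do not converge, and its distortion curve fails to be convex at infinitely many $K$.*

The proof is in Appendix A.7. Sugar and James (2003, Section 2.2) record a conjecture that distortion curves are always convex, which together with (I) would imply (2). Theorem 3 shows that even eventual convexity can fail.

## 5 Discussion

For smooth planar densities the population jump plot has a true plateau. Its height depends on $f$ only through $\int\sqrt f$, that is, through the Rényi entropy of order one half.

The results concern the population curve under squared error, and they give no rate of convergence. They do not decide (2) for the uniform distribution on a square. The argument also needs the optimal local pattern to be known and stable, which is the main obstacle for $p\ge3$. Aydin and Iacobelli (2026) give local results on that question in three dimensions.

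## A Proofs of the theorems

Identify $\mathbb R^2$ with $\mathbb C$, and write $x\times y=\det(x,y)$. Let $\Lambda$ be the lattice generated by $1$ and $e^{i\pi/3}$, and let $\mathbb T=\mathbb C/\Lambda$. The hexagonal cell of $\Lambda$ has area $\omega=\sqrt3/2$ and second moment $\lambda=5\sqrt3/72$.

Limits are taken as $K\to\infty$, and constants in $\lesssim$ and $O(\cdot)$ depend only on $f$. We write $U^+$ for the neighborhood of $U$ of a sufficiently large constant width. Any finite family of discs can be covered by disjoint closed discs of no greater total radius, by repeatedly merging two that meet.

### A.1 The excess

Fix a Delaunay triangulation of a set of centers, breaking ties by a translation invariant rule. Each Delaunay edge at a center $v$ is dual to an edge of the cell of $v$, possibly of length zero. That edge and $v$ span a triangle $S$, which we call a *sector*. Let $\theta$ be its angle at $v$ and $\ell_1,\ell_2$ the adjacent sides. Then

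$$\int_S|x-v|^2dx=\frac{|S|(\ell_1-\ell_2)^2}{6}+\frac{|S|^2}{h(\theta)},\qquad h(\theta)=\frac{3\sin\theta}{2+\cos\theta}.$$

We have $h''=6\sin\theta(\cos\theta-1)/(2+\cos\theta)^3<0$ on $(0,\pi)$. Let $\bar h$ be the tangent line of $h$ at $\pi/3$. For a spacing $\alpha$ put $\gamma=5\alpha^2/36$, and define the *excess*

$$q(S;\alpha)=\int_S(|x-v|^2-2\gamma)\,dx+\gamma^2\bar h(\theta)=\frac{|S|(\ell_1-\ell_2)^2}{6}+\frac{(|S|-\gamma h)^2}{h}+\gamma^2(\bar h-h). \tag{4}$$

The middle term is zero when $\theta=0$. This is a local form of the classical proof of the hexagon theorem. The excess is nonnegative, and it is small only if $S$ is close to an equilateral triangle of height $\alpha/2$. For bounded sectors it is comparable to the squared deviation from that shape. The excess $q_v$ of a cell is the sum over its sectors.

Suppose $A'$ differs from $A$ only in finitely many bounded cells and has $m$ more points. By Euler's formula it has $6m$ more sectors, whose angles total $2\pi m$ more. Since $6\gamma^2h(\pi/3)=\lambda\alpha^4$,

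$$\int\{\mathrm{dist}^2(x,A')-\mathrm{dist}^2(x,A)\}\,dx+\lambda\alpha^4m=\sum_{A'}q_v-\sum_Aq_v , \tag{5}$$

where unchanged cells are omitted.

We also need the exact quadratic part of the excess. Where the Delaunay triangles are acute, the altitude from $v$ splits each sector into two right triangles. This splits (4) into two nonnegative terms, each half the excess of an isosceles sector. The six terms inside a Delaunay triangle $T$ sum to

$$e(T)=\tfrac16|T|^2(c_1+c_2+c_3+c_1c_2c_3)-2\gamma|T|+3\gamma^2h(\pi/3),$$

where the $c_i$ are the cotangents of its angles.

Take $\alpha=1$, and suppose $I+\beta$ maps $T$ to a unit equilateral triangle, where $\beta z=\mu z+\nu\bar z$ is small. Then $|T|=\frac{\sqrt3}{4}(1-2\,\mathrm{Re}\,\mu)+O(|\beta|^2)$. Up to cubic errors, the numbers $\xi_i=\sqrt3c_i-1$ satisfy $\sum\xi_i^2=24|\nu|^2$, and the relation $\sum_{i<j}c_ic_j=1$ gives $3\sqrt3(\sum c_i+c_1c_2c_3)=10+\frac12\sum\xi_i^2$. Hence

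$$e(T)=\tfrac5{36}|T|\,W(\beta)+O(|\beta|^3),\qquad W(\beta)=4(\mathrm{Re}\,\mu)^2+\tfrac65|\nu|^2\asymp|\mathrm{sym}\,\beta|^2. \tag{6}$$

### A.2 Comparing sets of centers

**Scaling.** Fix a closed disc $D$ near which $f$ is positive and $C^2$ and $\Delta\log f\ne0$. Let $A$ be an optimal set of $K$ centers.

Adding a center near $D$ at distance $t$ from $A$ gains $\gtrsim\min(t,1)^4$, so $t\lesssim K^{-1/2}$ by (II). The cells there consequently have mass $\lesssim1/K$. Since centers are centroids, deleting one at distance $t$ from another costs at most $t^2$ times the mass of its cell. So the centers near $D$ are also $\gtrsim K^{-1/2}$ apart.

Consider the ratio of $\#(A\cap B(\xi,K^{-1/10}))$ to $\pi K^{4/5}\sqrt{f(\xi)}/\int\sqrt f$. Its average over $\xi\in D$ tends to 1 by (I), and it changes by $o(1)$ when $\xi$ moves by at most $K^{-1/2}$. Choose $\xi\in D$ at which it is $1+o(1)$.

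Move $\xi$ to the origin and magnify by $L$, where $L^2/\omega=K\sqrt{f(\xi)}/\int\sqrt f$. Put $F(x)=f(\xi+x/L)/f(\xi)$. The original mean squared error is then $Q(\lambda K^2)^{-1}\int F\,\mathrm{dist}^2(x,A)\,dx$. We work in the magnified disc $B_0$, which has radius of order $L^{0.8}$ and contains $(1+o(1))|B_0|/\omega$ centers.

For a parameter $a$, always $1+o(1)$, define

$$a(x)=aF(x)^{-1/4},\qquad E_a(U)=\sum_{v\in A\cap U}q_v,$$

where $q_v$ is computed with spacing $a(v)$. A cell has area $\omega a(v)^2+O(\sqrt{q_v})$. Thus for a disc $B$ of radius $r\ge1$,

$$E_{a'}(B)\lesssim E_a(B)+r^2(a-a')^2, \tag{7}$$

$$\#(A\cap B)=\omega^{-1}\int_Ba(x)^{-2}dx+O\big(r+r\sqrt{E_a(B)}\big). \tag{8}$$

A *competitor in $B$* is a set $A'$ that agrees with $A$ outside $B$ and has separation and covering radius of order one in $B^+$. We denote its excess by $E'_a$ and put $m=\#A'-K$.

**Lemma 1** *Every competitor in $B$ satisfies $E_a(B^+)\le(1+o(1))E'_a(B^+)+C|m|+o(1)$.*

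**Proof** With $\gamma(x)=5a(x)^2/36$, the product $F\gamma^2$ is constant. So (5) holds with weight $F$ and $\alpha=a$ if the term of each sector is replaced by $\int_SF(|x-v|^2-2\gamma(x))\,dx+F\gamma^2\bar h(\theta)$. The term of a cell is then

$$F(v)q_v+\nabla F(v)\cdot\int_{\rm cell}(x-v)(|x-v|^2-\gamma(v))\,dx+O(L^{-2}).$$

The integral vanishes for a regular hexagon centered at $v$, so it is $O(\sqrt{q_v})$. The sum over $B^+$ is therefore $(1+o(1))E_a+O(r\sqrt{E_a}/L+r^2/L^2)$, and likewise for $A'$. Finally, $A'$ has error at least $V_{K+m}\ge V_K-C|m|K^{-2}$ by (II). ∎

**Charts.** Call $v\in A$ a *defect* if some Delaunay edge at $v$ has length outside $[0.99,1.01]$. Let $Z$ be the set of defects and $Z_t$ its closed $t$-neighborhood.

Outside $Z^+$, six nearly equilateral triangles meet at every vertex. So there are local orientation preserving maps $u$, affine on triangles, onto the triangulation of $\Lambda$. We call them *charts*. They are unique up to a symmetry $z\mapsto\zeta z+b$ with $\zeta^6=1$ and $b\in\Lambda$. Continuing a chart around a loop produces such a symmetry, the *holonomy* of the loop. Where all holonomies are translations, the charts define a $\mathbb T$-valued map with zero set $A$. By (4),

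$$\#(Z\cap B)\lesssim E_a(B),\qquad\int_{B\setminus Z^+}\mathrm{dist}^2(a(x)\nabla u,SO(2))\,dx\lesssim E_a(B^+)+1. \tag{9}$$

A *model map* for $B(x_0,r)$ is a holomorphic $\Phi$ such that $\log|\Phi'|$ is the linear Taylor polynomial of $-\log a(x)$ at $x_0$. It is unique up to a rigid motion. On the disc, $\Phi''=O(1/L)$ and $a(x)|\Phi'|=1+O(r^2/L^2)$.

**Lemma 2** *Let $B$ be a disc of radius $r$ with model map $\Phi$. Suppose the charts define a $\mathbb T$-valued map $u$ within a large constant distance of $\partial B$. Let $u':B^+\to\mathbb T$ equal $u$ outside $B$ and be locally Lipschitz off a finite set. Put*

$$H(x)=\min\Big(1,\operatorname*{ess\,sup}_{B(x,20)\cap B^+}|\nabla u'-\nabla\Phi|\Big),\qquad Y=\{H>1/100\},$$

*where an empty supremum is zero. There is a competitor $A'$ that equals the zero set of $u'$ at distance more than 5 from $Y$ and has the following properties.*

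*(a) The cell at $v\in B^+$ has excess $\lesssim\int_{B(v,50)}H^2+r^4/L^4+L^{-2}$.*

*(b) For a number $n_0=\#(A\setminus B)+|\Phi(B)|/\omega+O(r)$ that does not depend on $u'$,*

$$\#A'=n_0+\frac1\omega\int_B\mathrm{cof}\,\nabla\Phi:\nabla(u'-\Phi)+O\Big(\int H^2+\int_{Y\cap B}|\nabla u'|\Big).$$

*(c) Let $u'_t$ be a family of such maps, indexed by an interval, with $|Y_t|\le\eta$. Suppose that for each $t_0$ we have $u'_t\to u'_{t_0}$ as $t\to t_0$, locally uniformly off at most $\eta$ points. If $m$ takes both signs, then $|m|\lesssim\eta$ for some $t$.*

**Proof** Near a point outside $Y$, the map $u'$ lifts to a near isometry, so its zeros form a slightly deformed copy of $\Lambda$. Take $A\setminus B$ together with the zeros in $B\setminus Y$. Then add points of $B$ at distance at least $0.9$ from all earlier points until this is impossible. Points are added only near $Y$. Cells far from $Y$ deviate from the ideal hexagon by $O(H+r^2/L^2+1/L)$, and the others have bounded excess. Since $Y$ is a union of discs of radius 20, (a) follows. For the same reason $|Y^+|\lesssim|Y|$.

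For (b), let $\chi$ be the piecewise linear hat function of $\Lambda$, whose translates sum to 1 and whose integral is $\omega$. For a zero $v$ far from $Y$, let $\chi_v$ be $\chi$ composed with the local lift of $u'$ that vanishes at $v$. Then $\int\chi_v\det\nabla u'=\omega$, and $\sum\chi_v=1$ far from $Y$. Summing gives

$$\#(A'\cap B^+)=\omega^{-1}\int_{B^+\setminus Y}\det\nabla u'+O(|Y|)+\text{a boundary term}.$$

The boundary term is $O(r)$ and depends only on $u$ near $\partial B^+$. Now expand the determinant about $\nabla\Phi$ in $B\setminus Y$.

For (c), take $t$ close to $t_0$. Away from $Y_t$, $Y_{t_0}$ and the exceptional points, each zero of either map is close to exactly one zero of the other. So $m$ varies by $O(\eta)$ near every $t_0$, and the claim follows by connectedness of the interval. ∎

Two devices will each be used twice. The first extends a function $g$ from $\partial B$ into $B$. At depth $y$, let $\tilde g$ be the mean of $g$ over the nearest arc of length $y$, multiplied by a cutoff equal to 1 for $y\le r/4$ and to 0 for $y\ge r/2$. Then

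$$|\nabla\tilde g|\lesssim y^{-1}\,\mathrm{osc}(g;\text{ that arc})+r^{-1}\sup|g|. \tag{10}$$

The second selects a circle. Suppose $\|\nabla u-\nabla\Phi\|_{4/3}\lesssim r^{1/2}\tau$, with $\tau\ge1$, on an annulus whose radius and width are of order $r$. Forbid a set of radii of measure $o(r)$, including all those near which $u$ is not given by charts. Let $H_0(x)$ be the supremum of $|\nabla u-\nabla\Phi|$ within a large constant distance of $x$. Since $\nabla u$ is constant on triangles, Fubini's theorem gives a permitted circle $\partial B$ with

$$\|H_0\|_{L^{4/3}(\partial B)}\lesssim r^{-1/4}\tau,\qquad\text{and hence}\qquad\int_{\partial B}H_0\lesssim\tau. \tag{11}$$

### A.3 Finding holonomy with little excess around it

Put $s=L^{0.01}$ and $M=10^{70}$. Call a disc *neutral* if every loop in it that avoids $Z_s$ has trivial holonomy.

In a disc of excess at most $E\ge1$, cover the $(s+1)$-neighborhood of the defects by disjoint discs of total radius $O(sE)$, which we call *holes*. If a hole lies in a neutral disc, a chart is single valued along its boundary. Extend it linearly along radii, giving it its mean value at the center of the hole. This respects changes of chart and has bounded gradient.

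Now consider a neutral disc of radius of order $r$ inside the given disc, where $sE=o(r)$. On any smaller concentric disc whose radius is a fixed fraction of it, we obtain a single valued Lipschitz map, still called $u$. By (9) and Hölder's inequality,

$$\|\mathrm{dist}(a(x)\nabla u,SO(2))\|_{4/3}\lesssim r^{1/2}\sqrt E+(sE)^{3/2}. \tag{12}$$

**Lemma 3** *Let $r\le L^{0.7}$ and $E_a(B(x,10r))\le E$, where $1\le E\lesssim rL^{-0.09}$. Suppose that for some $r'\in[4r,8r]$ all discs $B(y,r/M)$ with $|y-x|=r'$ are neutral. Put $\tau=\sqrt E+L^{-0.03}E+r^3/L^2$. Then there is $a'=a+O(\tau/r)$ such that*

$$E_{a'}(B(x,3r))\lesssim\tau\log L+r^6/L^4.$$

**Proof** Let $\Phi$ be a model map centered at $x$. Cover an annulus of width of order $r$ about the circle of radius $r'$ by a bounded cycle of discs $B(y,r/2M)$, with consecutive overlaps of area of order $r^2$. Apply (III) to $u\circ\Phi^{-1}$ and use (12). Since $(sE)^{3/2}\lesssim r^{1/2}L^{-0.03}E$, on each disc $\nabla u$ is within $O(r^{1/2}\tau)$ in $L^{4/3}$ of a rotation times $\nabla\Phi$.

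Consecutive rotations differ by $O(\tau/r)=o(1)$. The holonomy around the annulus therefore has no rotational part, and after rotating $\Phi$ the estimate holds on the whole annulus. Choose a circle $\partial B$ that stays away from the holes and satisfies (11).

Next replace $a$ by the value $a'$ for which $|\Phi(B)|=\omega\,\#(A\cap B)$. By (8), $a'-a=O(\tau/r)$, so (11) is preserved.

On $\partial B$ the $\mathbb T$-valued map $u-\Phi$ has variation $O(\tau)$. Cut the circle into $O(\tau)$ arcs of variation at most 1, and take a bounded lift on each. This gives a bounded function $g$ with $O(\tau)$ jumps and total variation $O(\tau)$. In coordinates with $x=0$ and $\Phi'(0)>0$, set

$$u'_t=\Phi+\tilde g+D_t\pmod\Lambda,\qquad D_t(z)=\frac N{2\pi}\chi(z)\,\mathrm{Arg}\frac{z-it}{z+it},\qquad|t|\le r/2.$$

Here $N$ is a large constant integer, and $\chi$ is a cutoff equal to 1 on $B(0,r)$ and supported in $B(0,2r)$. The function $D_t$ jumps by $N\in\Lambda$ across the segment joining $\pm it$, so Lemma 2 applies.

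By (10), the contribution of $\tilde g$ to the integral of $H^2$ over the circle at depth $y\ge50$ is $O(\tau/y+1/r)$. The layer of bounded width along $\partial B$ contributes $O(\tau)$, by (11) and the count of jumps. The term $D_t$ contributes $O(\log L)$. Thus $\int H^2\lesssim\tau\log L=o(r)$. The same bound holds for $\int_{Y\cap B}|\nabla u'_t|$, because $\nabla\tilde g$ is bounded at depth at least 1 and has integral $O(\tau)$ at smaller depths, while the two singularities of $\nabla D_t$ are integrable.

Since $\mathrm{cof}\,\nabla\Phi$ is divergence free and $g$ is bounded, $\tilde g$ contributes $O(r)$ to the integral in Lemma 2(b). Since $\mathrm{cof}\,\nabla\Phi=I+o(1)$, the term $D_t$ contributes $\pm2Nt+o(r)$, with a fixed sign. For $N$ large, $m$ therefore changes sign as $t$ varies. Lemma 2(c) gives a $t$ with $|m|\lesssim\tau\log L$. Lemmas 1 and 2(a) finish the proof. ∎

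**Lemma 4** *For $R=L^{0.7}$ there are $x$ and $a$ such that $E_a(B(x,10R))\lesssim L^{0.6}$ and $B(x,R)$ is not neutral.*

**Proof** Choose $a$ so that the model map of $B_0$ satisfies $|\Phi(B_0)|=\omega\,\#(A\cap B_0)$. Then $a=1+o(1)$. Replace $A\cap B_0$ by the points of $\Phi^{-1}(\Lambda)$ at depth at least 1 in $B_0$. Both $|m|$ and the new excess are $O(L^{0.8})$, so $E_a(B_0)\lesssim L^{0.8}$ by Lemma 1. Averaging gives a disc $B(x,10R)\subset B_0$ of excess $O(L^{0.6})$.

Suppose $B(x,R)$ is neutral along a subsequence of values of $K$. At each $y\in B(x,R/2)$ apply Lemma 3 twenty times, starting with $r=L^{0.69}$ and multiplying $r$ by $3/10$ each time. Each application replaces the bound $E$ by

$$O\big((\sqrt E+L^{-0.03}E)\log L+L^{0.14}\big).$$

We obtain a parameter $a_y$ and a constant $c>0$ with $E_{a_y}(B(y,cL^{0.69}))\lesssim L^{0.14}$.

By (8), $a_y-a_{y'}=O(L^{-0.62})$ when $|y-y'|\le cL^{0.69}/2$. Hence $a_y-a_x=O(L^{-0.61})$ for every $y$, and (7) gives $E_{a_x}(B(x,R/2))\lesssim L^{0.18}$. Put $\varepsilon=R^2/L^2$ and use the parameter $a_x$. On $B(x,R/4)$ the right side of (12) is now $O(L^{0.44})$, which is $o(\varepsilon R^{3/2})$.

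Take the model map with $\Phi(x)=0$ and $\Phi'(x)>0$, and let $U(z)=R^{-1}u(\Phi^{-1}(Rz))$ for $|z|<1/8$. Along a further subsequence $\xi\to\xi_0\in D$. Taylor's theorem gives

$$\|\mathrm{dist}(\nabla U,(1+\varepsilon\psi)SO(2))\|_{4/3}=o(\varepsilon),\qquad\psi(z)=\tfrac18z^T\nabla^2\log f(\xi_0)z .$$

By (III), after rotating $U$, the fields $(\nabla U-I)/\varepsilon$ are bounded in $L^{4/3}$. A subsequence converges weakly to a gradient $\nabla w$.

Linearize the last display on the set $\{|\nabla U-I|\le\sqrt\varepsilon\}$. Its complement has measure tending to zero, and the fields are uniformly integrable, so $\mathrm{sym}\nabla w=\psi I$. Every symmetrized gradient $(e_{ij})$ satisfies $\partial_{22}e_{11}+\partial_{11}e_{22}=2\partial_{12}e_{12}$. Thus $\Delta\psi=0$, contrary to the choice of $D$. ∎

**Lemma 5** *There are $x$, $a$ and $R\in[L^{0.09},L^{0.11}]$ such that $E_a(B(x,10R))\le\log^3L$ and $B(x,R)$ is not neutral.*

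**Proof** Put $r_k=L^{0.7}M^{-k}$ and $E^{(k)}=CL^{0.6}(10/M)^k$. Stop at the first $k$ with $E^{(k)}\le\log^3L$. Up to that index $10^k\lesssim L^{0.01}$, so

$$L^{-0.1}\lesssim E^{(k)}/r_k\lesssim L^{-0.09}.$$

We find inductively a disc $B(x,r_k)$ that is not neutral and whose tenfold enlargement has excess at most $E^{(k)}$. Lemma 4 starts the induction. Write $r=r_k$ and $E=E^{(k)}$.

Suppose first that every circle about $x$ with radius in $[4r,8r]$ contains the center of a disc of radius $r/M$ that is not neutral. Taking radii $20r/M$ apart gives $M/5$ such discs with disjoint tenfold enlargements. One enlargement has excess at most $5E/M$, as required.

Otherwise Lemma 3 applies and gives $E_{a'}(B(x,3r))=o(E)$. Since $sE=o(r)$, we can cover $B(x,r)$ by a rectangular grid of mesh at most $r/M$ whose edges avoid $Z_s$. A loop with nontrivial holonomy is a product of conjugates of loops lying in single closed cells, and one of these has nontrivial holonomy. The disc of radius $r/M$ about the center of that cell is as required.

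There are $O(\log L)$ steps, and each changes $a$ by $O(L^{-0.09})$. So $a=1+o(1)$ throughout. ∎

### A.4 Proof of Theorem 2

Move the disc of Lemma 5 to the origin, and dilate by $1+o(1)$ so that the ideal spacing at its center is 1. From now on $E(\cdot)$ is the excess for constant spacing 1, and model maps are rotations. The last two terms in Lemma 2(a) are then absent. We still have $E(B(0,9R))\lesssim\log^3L$, since $R^4/L^2=o(1)$.

Freezing $F$ on this disc changes any comparison by $O(R^3/L)=o(1)$. So by (5), every competitor satisfies

$$V_{K+m}-V_K\le(1+o(1))\frac Q{\lambda K^2}\big\{E'(B^+)-E(B^+)-\lambda m+o(1)\big\}. \tag{13}$$

In particular Lemma 1 remains valid. The letter $P$ denotes a fixed power of $\log L$, which may change from line to line.

**Lemma 6** *After a rotation of the plane, there is a $\mathbb T$-valued map $u$ on a disc containing $B(0,4R)$ with the following properties. It is given by charts outside at most $n\le P$ disjoint discs, called cores, of total radius at most $P$. Each core contains a defect. If $x_i$ are the centers of the cores, then*

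$$\beta:=\nabla u-I=\nabla w+\sum_i\frac{b_i}{2\pi}\otimes\nabla\arg(x-x_i), \tag{14}$$

*where $w$ is Lipschitz, $b_i\in\Lambda$ and $|b_i|\le P$. Outside the cores $\int|\beta|^2\le P$. There is also a set $\Omega$ outside the cores such that $\|\beta\|_{L^{4/3}(\Omega^c)}+|\Omega^c|\le P$ and, for every measurable $U$,*

$$\tfrac5{36}\int_{U\cap\Omega}W(\beta)\le E(U^+)+o(1). \tag{15}$$

**Proof** Let $n=\#(Z\cap B(0,8R))$ and $d(x)=\min(\mathrm{dist}(x,Z),R)$. For a large $\ell_0$, cover $\{d\ge\ell_0\}\cap B(0,7R)$ by discs $B(y,d(y)/10)$ centered in that set. We need only $O(n)$ discs for each dyadic value of $d$, and hence at most $P$ in all.

By (9) and (III), a chart on $B(y,d(y)/2)$ satisfies $\int|\nabla u-R_y|^2\le P$ there for some rotation $R_y$. If two of the small discs meet, their radii are comparable, and for matching charts their rotations differ by at most $P/d(y)$.

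Around a simple cycle of intersecting discs, the rotation therefore changes by at most $P/\ell_0$. Take $\ell_0$ to be a large enough power of $\log L$. Then no cycle has rotational holonomy, and the charts define a $\mathbb T$-valued map.

Let $y_*$ maximize $d$ on the closure of $B(0,6R)$. Suppose $y$ lies in that disc and $d(y)\ge10n\ell_0$. Cover the $d(y)/10n$-neighborhoods of the $n$ defects by disjoint discs of total radius at most $d(y)/10$. Both $y$ and $y_*$ lie outside these discs, and the segment between them can be diverted around them. Following the resulting path shows that $R_y$ is within $P/d(y)$ of the rotation at $y_*$, which we take to be $I$. Summing over the cover gives $\int|\beta|^2\le P$ on this set. The remaining points have area at most $P$.

Let the cores be disjoint discs covering the $\ell_0$-neighborhoods of the $n$ defects. On the boundary of the $i$th core, $u-x$ is $b_i\arg(x-x_i)/2\pi$ plus a single valued Lipschitz function. Extend the latter linearly along radii. This gives (14) on any disc whose boundary misses the cores.

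Finally, let $\Omega$ be the union of the triangles outside the cores on which $|\beta|$ is at most a sufficiently high negative power of $\log L$. Then $\int_\Omega|\beta|^3=o(1)$, and (15) follows from (6) and the nonnegativity of all the terms omitted. The bounds on $\Omega^c$ follow from Chebyshev's inequality. ∎

Put $\rho=\exp\{(\log\log L)^2\}$, so that $P=\rho^{o(1)}$, and let $J=\lfloor\log(s/2)/\log\rho\rfloor$. For $1\le j\le J$, a *group of level $j$* is a maximal set of points $x_i$ linked by steps of length at most $\rho^j$. Its diameter is at most $n\rho^j$. Its *charge* is the sum of its $b_i$, and it is *charged* if this sum is nonzero. A group of level $j\ge2$ is *simple* if it contains exactly one charged group of level $j-1$.

Lemma 5 supplies a loop with nontrivial holonomy at distance more than $s/2$ from every $x_i$. Its winding number is constant on each group of level $J$. So there is a charged group of level $J$ in $B(0,2R)$. We consider only its subgroups.

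The *zone* of a group of level $j$ is the set of points whose distance from it lies between $\rho^{j-1}$ and $\rho^j/3$. In a zone the nearest $x_i$ belongs to the group. Hence all zones, of all levels, are disjoint.

**Lemma 7** *A simple group of charge $b$ satisfies, uniformly,*

$$\int_{\text{zone}\cap\Omega}W(\beta)\ge(1-o(1))\frac3{13\pi}|b|^2\log\rho.$$

**Proof** Let $j$ be the level, and put the origin at a point of the charged subgroup. Write $\beta z=\mu z+\nu\bar z$. By (14), $\bar\partial\mu-\partial\nu=\sum_l b_l\delta_{x_l}/(2i)$ as distributions. Test this against $\partial\varphi$, for a real test function $\varphi$, and take real parts:

$$\int\{\mathrm{Re}(\nu\,\partial^2\varphi)-(\mathrm{Re}\,\mu)\,\bar\partial\partial\varphi\}=\tfrac12\sum_l\mathrm{Im}(b_l\,\partial\varphi(x_l)). \tag{16}$$

Let $r_1=\rho^{j-1}\exp\{(\log\log L)^{3/2}\}$, $r_2=\rho^j/3$ and $\ell=\log(r_2/r_1)\sim\log\rho$. Take $\varphi=2\,\mathrm{Re}(cz)\,g(\log|z|)$, where $|c|=1$ and $\mathrm{Im}(bc)=|b|$. Here $g$ is constant below $\log r_1$, vanishes above $\log r_2$, and has slope $-1$ in between, apart from smooth transitions of unit length.

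We have $|\nabla^2\varphi|\lesssim1/r_1$. The uncharged subgroups therefore contribute at most $P\rho^{j-1}/r_1=o(1)$ to the right side of (16), which is $(1+o(1))|b|\ell/2$. The part of the left side from outside $\text{zone}\cap\Omega$ is also at most $P\rho^{j-1}/r_1$.

Where $g'=-1$,

$$\bar\partial\partial\varphi=-\mathrm{Re}(c/\bar z),\qquad\partial^2\varphi=-\frac c{2z}+\frac{\bar c\bar z}{2z^2}.$$

Each has mean square $1/(2|z|^2)$ on circles. Thus

$$\int\{\tfrac14(\bar\partial\partial\varphi)^2+\tfrac56|\partial^2\varphi|^2\}=\tfrac{13\pi}{12}\ell+O(1).$$

The Cauchy–Schwarz inequality in (16) gives the result. ∎

**Lemma 8** *Some simple group has a charge of length $1$ or $\sqrt3$.*

**Proof** Suppose every simple group has $|b|\ge2$. Let $\|b\|$ be the least number of unit vectors of $\Lambda$ with sum $b$. Up to symmetry $b=k_1+k_2e^{i\pi/3}$ with $k_1\ge k_2\ge0$. Then $\|b\|=k_1+k_2$ and $|b|^2=k_1^2+k_1k_2+k_2^2$. So every simple group satisfies $|b|^2\ge2\|b\|$.

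*Choice of a disc.* Let $\kappa=\lfloor J/(2+2\log_2n)\rfloor$, which tends to infinity. Start from the charged group of level $J$. Whenever the current group contains two charged groups $\kappa$ levels below it, pass to the one with fewer points. This can happen at most $\log_2n$ times. We reach a group of level $j+\kappa$, with $j\ge J/2$, containing exactly one charged group $\mathcal G$ of level $j$. Let $b$ be its charge, let $k=\|b\|$, and put the origin at a point of $\mathcal G$.

The groups of levels $j+1,\dots,j+\kappa$ containing $\mathcal G$ are simple and have charge $b$. For $\rho^{j+\kappa/2}\le r\le\rho^{j+\kappa-1}$, Lemma 7 and (15) give

$$E:=E(B(0,r/2))\gtrsim k^2\kappa\log\rho. \tag{17}$$

In this range $1\le E\le P$, and the range has logarithmic length much larger than $\log P$. So we may choose $r$ with $E(B(0,4r))\le(1+o(1))E$.

*Upper bound.* The $L^{4/3}$ distance between $\nabla\arg(\cdot-x)$ and $\nabla\arg(\cdot-y)$ is $C|x-y|^{1/2}$. On the annulus $r<|z|<2r$, the sum in (14) therefore has $L^{4/3}$ norm $O(kr^{1/2})$. Indeed, the uncharged groups of level $j$ contribute at most $P\rho^{j/2}$, and the points outside the group of level $j+\kappa$ contribute at most $Pr^{1/2}/\rho$.

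Apply Korn's inequality to $w$ on the annulus, using (15). We obtain a rotation $\Phi$, through an angle at most $P/r$, such that

$$\|\nabla u-\nabla\Phi\|_{4/3}\lesssim r^{1/2}\tau,\qquad\tau\ge k,\qquad\tau^2=o(E).$$

Choose a circle $\partial B$ in the annulus that satisfies (11) and is at distance at least $2n\rho^j$ from every $x_i$.

Write $b=c_1+\dots+c_k$ with unit vectors $c_l\in\Lambda$. For $|y|\le r/4$ put $y_l=y+ld$, where $d=r/\rho$. In $B$ define

$$u'=\Phi+\sum_{l=1}^k\frac{c_l}{2\pi}\arg(z-y_l)+g_0+\tilde g .$$

The constant $g_0$ and the mean zero function $g$ are chosen so that $u'=u$ on $\partial B$. The function $g$ is single valued because the circle encloses charge $b$. It satisfies $|g'|\lesssim H_0+k/r$ and $|g|\lesssim\tau$.

By (10), (11) and Young's convolution inequality, $\tilde g$ contributes $O(\tau^2\{(t+1)r\}^{-1/2})$ to the integral of $H^2$ over the circle at depth $t$. Its total contribution, together with that of $B^+\setminus B$, is $O(\tau^2)$. Hence $|Y|\lesssim\tau^2$. By Lemma 2(a), the excess outside the discs $B(y_l,d/4)$ is $O(\tau^2+k^2\log\rho)$, which is $o(E)$ by (17).

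Inside $B(y_l,d/4)$, the field $\nabla u'-I$ differs by $O(d^{-1}\log2k)$ from the field with $\mu=c_l/(4\pi iz)$ and $\nu=-c_l/(4\pi i\bar z)$, where $z$ is measured from $y_l$. For that field the mean of $W$ on a circle is $1/(5\pi^2|z|^2)$, and the field varies by $O(|z|^{-2})$ over a triangle. By (6), the disc contributes at most $\frac5{36}\cdot\frac2{5\pi}\log r+O(\log^22k)$.

It remains to restore the number of centers. Apply Lemma 2(b) to both $u'$ and $u$. The competitor built from $u$ differs from $A$ in at most $P$ points. Stokes' theorem gives

$$\int_B\mathrm{tr}\,\nabla u=\int_{\partial B}x\times du-\sum_{x_i\in B}x_i\times b_i,$$

and similarly for $u'$. Therefore

$$\omega m=\sum_{x_i\in B}x_i\times b_i-\sum_ly_l\times c_l+O(P)=-y\times b+o(r).$$

The last step holds because $B$ contains only whole groups of level $j$, all uncharged except $\mathcal G$. So $m$ changes sign as $y$ moves along the diameter perpendicular to $b$. Lemma 2(c) gives a $y$ with $|m|\lesssim\tau^2=o(E)$. By Lemma 1,

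$$E\le(1+o(1))\,\frac5{36}\cdot\frac2{5\pi}\,k\log r. \tag{18}$$

Comparison with (17) shows that $k\lesssim J/\kappa\lesssim\log2n$.

*Lower bound.* Define $j'$ by $\rho^{j'+1}\le r<\rho^{j'+2}$. Consider the group of level $j'$ containing $\mathcal G$. The zones of its subgroups lie in $B(0,r/4)$. Let $N_i$ be the number of its charged subgroups of level $i$. Then $n\ge N_{i-1}\ge N_i\ge1$, and at least $2N_i-N_{i-1}$ groups of level $i$ are simple.

In each of the following two cases, the squared charges of the simple groups of level $i$ sum to at least $2k$.

- If $N_{i-1}=N_i$, all charged groups of level $i$ are simple. Their charges sum to $b$, so the triangle inequality for $\|\cdot\|$ gives the claim.
- If $N_i\ge2k$ and $N_{i-1}\le\frac32N_i$, at least $k$ groups are simple, and each has squared charge at least 4.

At most $2k+2\log_2n=o(j')$ levels fall under neither case. Summing Lemma 7 over the disjoint zones and using (15) gives

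$$E\ge(1-o(1))\,\frac5{36}\cdot\frac6{13\pi}\,k\log r.$$

Since $6/13>2/5$, this contradicts (18). ∎

Now take a simple group from Lemma 8, with level $j$ and charge $b$. Consider circles about a point of its charged subgroup, with radii between $\rho^j/4$ and $\rho^j/2$. All but a fraction $o(1)$ of them stay at distance at least $2n\rho^{j-1}$ from every $x_i$, and these enclose charge exactly $b$. By averaging, one such circle $\partial B$ satisfies

$$\int_{(\partial B)^+}|\beta|^2\le P/\rho^j=o(1). \tag{19}$$

Since $\beta$ is constant on each triangle, this proves Theorem 2. ∎

### A.5 Proof of Theorem 1

Use the circle in (19). Since $|b|$ is $1$ or $\sqrt3$, there is a unit vector $t\in\Lambda$ with $|t\times b|=\omega$. For $v\in A$ near the circle, let $v^-$ be its neighbor in the lattice direction $-t$. Then $v^-+t=v+O(|\beta|)$, with $\beta$ evaluated on an adjacent triangle. For all other centers put $v^-=v$. Define

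$$A'=\{v+t:v\in A\cap B\}\cup\{v\in A:v^-\notin B\}.$$

Well inside $B$, the cells are translates of the old cells and have the same excess. Well outside $B$, they are unchanged. Near the circle, $A'$ is obtained from $A$ by replacing each $v$ for which $v^-\in B$ by the nearby point $v^-+t$. By (19), both the old and the new cells there have total excess $o(1)$. Hence the total excess changes by $o(1)$.

The change $m$ in the number of centers is the number of directed edges $v^-\to v$ entering $B$, minus the number leaving it. These edges form the zero set of the circle valued function $(t\times u)/\omega\pmod1$. So, up to a fixed sign, $m$ is the degree of that function along $\partial B$, namely $(t\times b)/\omega$.

The choices $t$ and $-t$ therefore give $m=1$ and $m=-1$. By (13),

$$V_{K+1}-V_K\le-(1+o(1))\,Q/K^2,\qquad V_{K-1}-V_K\le(1+o(1))\,Q/K^2.$$

These hold for all large $K$. The first with $K-1$ in place of $K$, together with the second, gives (2). By (I),

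$$J_K=\frac{2(V_{K-1}-V_K)}{V_KV_{K-1}}\to\frac2Q,$$

which is (3).

Finally, let $f\in C^2(\mathbb R^2)$ and suppose $\log f$ is harmonic wherever $f>0$. On that set $\Delta f=|\nabla f|^2/f\ge0$. At a zero of $f$ we also have $\Delta f\ge0$, since the point is a minimum. So $f$ is subharmonic, and $f(x)$ is at most its mean over arbitrarily large discs centered at $x$. This forces $f=0$, which is impossible. Hence every such density satisfies the hypothesis of the theorem. ∎

### A.6 Proof of Corollary 1

Write $f=\sum\pi_j\phi_j$, where $\int\sqrt{\phi_j}=\sqrt{8\pi}$. We have $\sum\pi_j\sqrt{\phi_j}\le\sqrt f\le\sum\sqrt{\pi_j\phi_j}$, so $1\le G^*\le(\sum\sqrt{\pi_j})^2\le G$. Integrating over large disjoint discs about the means shows that $G^*\to(\sum\sqrt{\pi_j})^2$ as the means separate. The limit of the jumps follows from (3). ∎

### A.7 Proof of Theorem 3

We use Lebesgue measure without normalization, since the assertions are invariant under dilation and under multiplying the measure by a constant.

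Let $U$ be a union of $N$ hexagonal cells of $\Lambda$, so that $V_N(U)\le\lambda N$ and $Q(U)=\lambda N^2$. Let $A$ have $N+m$ points, where $m=\pm1$. By continuity we may assume that $A$ is disjoint from $\Lambda$. Apply (5) to $\Lambda$ and $A'=A\cup(\Lambda\setminus U)$. This gives

$$\int_U\mathrm{dist}^2(x,A)\,dx-\lambda N+\lambda m\ \ge\ \sum_{A'}q_v .$$

The right side is at least an absolute constant $c_0>0$. Otherwise (4) would show that $A'$ has no defects. Its charts would then define a piecewise affine map of the whole plane, equal to the identity far away. Integrating its Jacobian over a large lattice hexagon shows that $A'$ and $\Lambda$ have equally many triangles there. Euler's formula would give $m=0$, a contradiction.

With $c=c_0/\lambda$, every finite union $U$ of $N$ cells of a regular hexagonal tiling therefore satisfies

$$N^2(V_{N-1}-V_N)\ge(1+c)Q(U),\qquad N^2(V_N-V_{N+1})\le(1-c)Q(U). \tag{20}$$

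Let $U_1$ be a closed regular hexagon. Given $U_i$, made of $N_i$ cells, let $U_{i+1}$ be the union of the closed cells of a much finer tiling that meet $U_i$. Then $U_i$ lies in the interior of $U_{i+1}$. Choose the tilings so fine that $N_i\to\infty$ and the connected open set $U=\bigcup U_i$ is bounded, with $|U\setminus U_i|\le N_i^{-3}$.

Optimal centers lie in the closed convex hull of $U$, so $V_K(U)-V_K(U_i)=O(N_i^{-3})$ uniformly in $K$. Also $Q(U_i)\to Q(U)$. Thus (20) holds for $U$ at $N=N_i$ up to $o(1)$. This proves both strict inequalities, and by (I) the jumps do not converge.

If $V_{K-1}-V_K$ were eventually nonincreasing, then $KV_K\to Q$ and the monotone density theorem would imply (2). So convexity fails infinitely often. ∎
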